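# Exact Worst-Case Rates of Variable Metric Decomposition for Monotone Variational Inclusions

Claude

*Autonomous unpublished manuscript*

We determine how much variable metric can achieve in the decomposition framework of [9] for inclusions $0\in F(x,y)\times[G(x,y)+H(y)]$. We assume that $G$ is Lipschitz in $x$ and monotone in $y$, and that the operator has a known block-diagonal, possibly singular, matrix of strong monotonicity. For every $K$, we characterize the error estimates in block-diagonal quadratic norms that can be guaranteed, uniformly in the dimension, after $K$ subproblems in $F$. An explicit recursion for the metrics attains them. No other method, even a randomized one, improves on them by any constant factor. For strongly monotone problems with coupling condition number $\kappa$, the optimal factor per subproblem is exactly $\kappa/(1+\sqrt{1+\kappa^2})$. Under a global form of the Lipschitzian condition of [9], with the corresponding $\kappa$, the best dimension-free linear rate of deterministic methods on affine problems is $1-2/(3\sqrt3\,\kappa)+O(\kappa^{-2})$. For nonlinear problems we determine the coefficient of $1/\kappa$ within a factor of two.

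*Keywords:* Decomposition, variable metric, maximal monotone operator, proximal point methods, lower complexity bounds, optimal methods

## 1. Introduction

The subject of this paper is the inclusion

$$0\in T(x,y)=F(x,y)\times[G(x,y)+H(y)],\tag{1}$$

where $T$ is maximal monotone, $F$ and $H$ may be set-valued, and $G$ is Lipschitz-continuous. This structure, studied by Tseng [18], covers the optimality conditions of convex programs with linear coupling constraints. Its hypotheses are asymmetric: the influence of $x$ on the second block is bounded, while no bound is imposed on the influence of $y$ on the first.

Solodov [17] treated (1) by the hybrid inexact proximal point method. Lotito, Parente and Solodov [9] added variable metrics $P_k$ and $Q_k$, and recovered as special cases a splitting method for composite mappings and the proximal alternating directions method. With exact subproblems, the implicit splitting step and the basic stepsize, their iteration is

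$$\begin{aligned}
0&\in c_kQ_k[G(x^k,\hat y^k)+H(\hat y^k)]+\hat y^k-y^k,\\
0&\in c_kP_kF(x^{k+1},\hat y^k)+x^{k+1}-x^k,\\
y^{k+1}&=\hat y^k-c_kQ_k[G(x^{k+1},\hat y^k)-G(x^k,\hat y^k)].
\end{aligned}\tag{2}$$

Convergence is proved in [9, Theorem 2.2] for suitable $c_k$, under uniform eigenvalue bounds on the metrics and a summability condition on their changes. A linear rate is obtained if

$$\operatorname{dist}(z,T^{-1}(0))\le L_1\|v\|\tag{3}$$

whenever $v\in T(z)$ is small enough. That theorem leaves open how the metrics should be chosen and how fast the best choice can be.

Good scalar rules are known for saddle point problems. They are due to Chambolle and Pock [3] for bilinear coupling, and were extended to nonlinear coupling in [6, 1]. Valkonen and Pock [19] developed matrix rules for problems that are strongly convex on a subspace. Lower bounds for saddle point problems appear in [14, 21] and, with the blocks or communication rounds counted separately, in [11, 13]. These concern orders of magnitude. Exactly matching upper and lower bounds are known for other problems, including linear equations [12], smooth strongly convex minimization [5] and fixed points [15]. We know of no such result for (1).

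In this paper we solve the worst-case problem for (1) exactly. Suppose that $G$ is $L$-Lipschitz in $x$ and monotone in $y$, and that $T$ is strongly monotone with respect to a block-diagonal positive semidefinite matrix $\Sigma$. We make two choices in (2): the inverse metric is increased by $2c_k\Sigma$ at each step, for a specific $c_k$, and the last line uses $Q_{k+1}$ in place of $Q_k$. Theorem 2.2 shows that, with at most one final subproblem in $y$, this yields every dimension-free estimate in block-diagonal quadratic norms that any method can guarantee with the same number of subproblems in $F$. The competing methods may know $G$ and $H$ completely, and may learn the whole operator $F(\cdot,y)$ from each subproblem. The upper estimate adapts familiar arguments [3, 19, 7]. The main contribution is the family of examples that matches it for all data and every number of steps.

In the strongly monotone case, with block moduli $\mu_x,\mu_y$, the optimal factor after $K$ subproblems is $\rho^K$, where

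$$\rho=\frac{\kappa}{1+\sqrt{1+\kappa^2}},\qquad \kappa=\frac{L}{\sqrt{\mu_x\mu_y}}.\tag{4}$$

For comparison, the solution of the bilinear example in [21] has coordinates that decay with ratio $\rho^2$, and one pass through both blocks can uncover one coordinate. That example therefore gives a bound of order $\rho^{2K}$. Section 3 derives (4), treats partial strong monotonicity, and then considers the global form of (3).

Our lower bounds use dimensions that grow with $K$. The examples are affine, but they exploit the asymmetry of (1) and are not saddle point problems. We do not claim that the constants are optimal for the bilinear subclass, or for the two special methods recovered in [9].

We now fix the notation. To let given matrices act on problems of arbitrary dimension, we take

$$X=\mathbb R^{n\times d},\qquad Y=\mathbb R^{m\times d},$$

with the Frobenius inner product, where $n,m$ are fixed and $d\ge1$ is arbitrary. Matrices act by multiplication on the left, and $z=(x,y)$ is regarded as an $(n+m)\times d$ matrix. The case $d=1$ is the setting of [9], while $n=m=1$ describes scalar weights in any dimension. For a symmetric positive semidefinite $A$ we write $A\succeq0$ and $\|x\|_A^2=\langle Ax,x\rangle$. The smallest eigenvalue is denoted by $\lambda_{\min}$.

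## 2. An Optimal Variable Metric Decomposition Method

Fix $L>0$ and $\Sigma=\operatorname{diag}(\Sigma_x,\Sigma_y)\succeq0$, with blocks of orders $n$ and $m$. Let $\mathcal T(L,\Sigma)$ be the class of operators (1), for all $d$, that have a zero and satisfy the following conditions.

**A1** $G:X\times Y\to Y$ is continuous.

**A2** $H$ is maximal monotone.

**A3** $F\times G$ is maximal monotone.

**A4** $\operatorname{dom}H$ lies in the relative interior of the projection of $\operatorname{dom}(F\times G)$ onto $Y$.

**B1** Each $G(x,\cdot)$ is monotone, and $\|G(x,y)-G(x',y)\|\le L\|x-x'\|$ for all $x,x',y$.

**B2** $\langle v-v',z-z'\rangle\ge\|z-z'\|_\Sigma^2$ whenever $v\in T(z)$ and $v'\in T(z')$.

Conditions A1–A4 come from [9]. They imply that $T$ is maximal monotone, and that $F(\cdot,y)$ is maximal monotone for $y\in\operatorname{dom}H$; see [9, Section 2] and [18, Lemma 2.1]. The monotonicity in B1 makes $G(x,\cdot)$ an admissible splitting function in [9], and makes $G(x,\cdot)+H$ maximal monotone. Condition B2 is automatic if $\Sigma=0$.

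It is convenient to work with the inverse metrics $A_k=P_k^{-1}$ and $B_k=Q_k^{-1}$, and to write $N_k=\operatorname{diag}(A_k,B_k)$.

**Algorithm 2.1.**

**Initialization:** *Take $z^0=(x^0,y^0)$ and a symmetric positive definite $N_0=\operatorname{diag}(A_0,B_0)$. For $k=0,1,\dots$, perform the following steps.*

**Metric Step:** *Define $c_k>0$ and $N_{k+1}$ by*

$$L^2c_k^2=\lambda_{\min}(A_k)\,\lambda_{\min}(B_k+2c_k\Sigma_y),\qquad N_{k+1}=N_k+2c_k\Sigma.\tag{5}$$

**Splitting Step:** *Find $\hat y^k$ with*

$$0\in c_k[G(x^k,\hat y^k)+H(\hat y^k)]+B_k(\hat y^k-y^k).$$

**Proximal Step:** *Find $x^{k+1}$ with*

$$0\in c_kF(x^{k+1},\hat y^k)+A_k(x^{k+1}-x^k).$$

**Correction:** *Set*

$$y^{k+1}=\hat y^k-c_kB_{k+1}^{-1}[G(x^{k+1},\hat y^k)-G(x^k,\hat y^k)].$$

In the first equation of (5), the right side minus the left side is concave in $c_k$, is positive at zero and tends to $-\infty$. Hence there is exactly one positive root. Both subproblems have unique solutions by maximal monotonicity. The matrices $N_k$ depend only on $L$, $\Sigma$ and $N_0$, and need not commute.

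We next specify the competitors. A *$K$-call method* is given $z^0$, the parameters of the class, and the entire mappings $G$ and $H$. It chooses points $\hat y^0,\dots,\hat y^{K-1}$ successively, and after each choice receives the entire graph of $F(\cdot,\hat y^k)$. It then returns a point $\bar z$. Its computations are unrestricted, apart from measurability, and may be randomized. A proximal subproblem of [9] costs one call, whatever the metrics, splitting functions, tolerances and relaxation parameters are.

Given $N_0$, we call $W=\operatorname{diag}(W_x,W_y)\succeq0$ *attainable in $K$ calls* if some $K$-call method satisfies

$$\mathbb E\|\bar z-z^*\|_W^2\le\|z^0-z^*\|_{N_0}^2\tag{6}$$

for all $T\in\mathcal T(L,\Sigma)$, all $z^0$ and all $z^*\in T^{-1}(0)$.

**Theorem 2.2.** *Let $K\ge1$, and let $N_k$ be defined by (5).*

*(i) For $T\in\mathcal T(L,\Sigma)$ and $z^*\in T^{-1}(0)$, Algorithm 2.1 satisfies*

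$$\|z^{k+1}-z^*\|_{N_{k+1}}\le\|z^k-z^*\|_{N_k}\qquad\text{for all }k.\tag{7}$$

*(ii) A block-diagonal $W\succeq0$ is attainable in $K$ calls if and only if*

$$\|\zeta\|_W\le\|\zeta\|_{N_K}\quad\text{for all }\zeta=(\xi,\eta)\in\mathbb R^n\times\mathbb R^m\text{ with }\|\eta\|_{\Sigma_y}^2\le L\|\xi\|\|\eta\|.\tag{8}$$

*If (8) holds, then $W$ is attained by $K$ iterations of Algorithm 2.1 followed by at most one subproblem in $y$. If (8) fails, then for some $d$ every $K$-call method violates (6) on an affine problem in $\mathcal T(L,\Sigma)$ with $H=0$ and a unique solution.*

*In particular, $\operatorname{diag}(W_x,0)$ is attainable exactly when $W_x\preceq A_K$, and no multiple $\theta N_K$ with $\theta>1$ is attainable. If $\Sigma_y=0$, then $W$ is attainable exactly when $W\preceq N_K$.*

**Proof.** *Step 1: the estimate (7).* Put $\hat z=(x^{k+1},\hat y^k)$ and

$$e=\big(0,\;c_k[G(x^{k+1},\hat y^k)-G(x^k,\hat y^k)]\big).$$

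The two subproblems provide $\hat v\in T(\hat z)$ such that

$$c_k\hat v=N_k(z^k-\hat z)+e,\qquad z^{k+1}=\hat z-N_{k+1}^{-1}e.\tag{9}$$

By B2,

$$\begin{aligned}
2c_k\|\hat z-z^*\|_\Sigma^2&\le2c_k\langle\hat v,\hat z-z^*\rangle\\
&=\|z^k-z^*\|_{N_k}^2-\|z^k-\hat z\|_{N_k}^2-\|\hat z-z^*\|_{N_k}^2+2\langle e,\hat z-z^*\rangle.
\end{aligned}$$

Using $N_{k+1}=N_k+2c_k\Sigma$ and completing the square, we obtain

$$\|z^{k+1}-z^*\|_{N_{k+1}}^2\le\|z^k-z^*\|_{N_k}^2-\|z^k-\hat z\|_{N_k}^2+\|e\|_{N_{k+1}^{-1}}^2.$$

This proves (7), because B1 and (5) give

$$\|e\|_{N_{k+1}^{-1}}^2\le\frac{c_k^2L^2\|x^{k+1}-x^k\|^2}{\lambda_{\min}(B_{k+1})}=\lambda_{\min}(A_k)\|x^{k+1}-x^k\|^2\le\|z^k-\hat z\|_{N_k}^2.$$

*Step 2: sufficiency of (8).* Let $\alpha=\lambda_{\min}(A_K-W_x)$. For $s\ge0$ and $m\times m$ matrices $Z\succeq0$, define

$$\ell(s,Z)=\alpha s+\langle B_K-W_y,Z\rangle,\qquad \psi(s,Z)=\langle\Sigma_y,Z\rangle-L\sqrt{s\operatorname{tr}Z}.$$

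Take $\xi$ in (8) to be a multiple of an eigenvector for $\alpha$. This shows that $\psi\le0$ implies $\ell\ge0$ when $Z=\eta\eta^\top$.

The implication extends to all $Z\succeq0$ by the rank reduction argument of [16]. Indeed, with $s$, $\operatorname{tr}Z$ and $\langle\Sigma_y,Z\rangle$ fixed, $\ell$ attains its minimum at an extreme point of a compact convex set. A matrix of rank at least two is not extreme, since the symmetric perturbations supported on its range form a space of dimension at least three, and only two linear constraints are imposed.

The function $\psi$ is convex and takes negative values. The Lagrange multiplier theorem under Slater's condition therefore gives $t\ge0$ with

$$\ell(s,Z)+2t\psi(s,Z)\ge0\qquad\text{for all }s\ge0,\ Z\succeq0.\tag{10}$$

This $t$ does not depend on $T$. If $t=0$, set $\bar y=y^K$. Otherwise, find $\bar y$ and $h\in H(\bar y)$ with

$$t[G(x^K,\bar y)+h]=B_K(y^K-\bar y).\tag{11}$$

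Return $\bar z=(x^K,\bar y)$, and write $p=x^K-x^*$ and $q=\bar y-y^*$. We claim that

$$\|q\|_{B_K}^2+2t\big(\|q\|_{\Sigma_y}^2-L\|p\|\|q\|\big)\le\|y^K-y^*\|_{B_K}^2.\tag{12}$$

Only $t>0$ needs a proof. For $\lambda>0$, maximality of $F(\cdot,\bar y)$ gives $x_\lambda$ with $(x^*-x_\lambda)/\lambda\in F(x_\lambda,\bar y)$. Apply B2 at $(x_\lambda,\bar y)$ and $z^*$, and then B1, to get

$$\begin{aligned}
\langle G(x^*,\bar y)+h,q\rangle&\ge\|q\|_{\Sigma_y}^2+\lambda^{-1}\|x_\lambda-x^*\|^2-L\|x_\lambda-x^*\|\|q\|\\
&\ge\|q\|_{\Sigma_y}^2-\lambda L^2\|q\|^2/4.
\end{aligned}$$

Letting $\lambda\to0$ and using B1 again yields

$$\langle G(x^K,\bar y)+h,q\rangle\ge\|q\|_{\Sigma_y}^2-L\|p\|\|q\|.$$

Now (12) follows from (11) and the inequality $2\langle B_K(y^K-\bar y),q\rangle\le\|y^K-y^*\|_{B_K}^2-\|q\|_{B_K}^2$.

Combining (12) with (10) for $s=\|p\|^2$ and $Z=qq^\top$, we find $\|\bar z-z^*\|_W\le\|z^K-z^*\|_{N_K}$. Thus (7) implies (6).

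*Step 3: the examples.* Suppose that (8) fails. Then there is $\zeta=(\xi,\eta)$ with

$$\|\zeta\|_W>\|\zeta\|_{N_K},\qquad \|\eta\|_{\Sigma_y}^2<L\|\xi\|\|\eta\|.$$

To make the second inequality strict, lengthen $\xi$ slightly and, if $\eta=0$, replace $\eta$ by a sufficiently small nonzero vector. Fix $\varepsilon>0$ such that

$$\|\zeta\|_W^2>\|\zeta\|_{N_K}^2+2\varepsilon\sum_{j<K}c_j,\qquad \|\eta\|_{\Sigma_y}^2+\varepsilon\le L\|\xi\|\|\eta\|.\tag{13}$$

We shall build a chain of $K+1$ pairs of variables, in which the last component of the solution is a rotated copy of $\zeta$. Set $\xi_K=\xi$, $\eta_K=\eta$ and $\pi_K=\|\eta\|_{\Sigma_y}^2+\varepsilon$.

For $j=K-1,\dots,0$, take eigenvectors $\xi_j$ of $A_j$ and $\eta_j$ of $B_{j+1}$ for the smallest eigenvalues, with $\|\xi_j\|_{A_j}=\|\eta_j\|_{B_{j+1}}$. Put $\pi_j=L\|\xi_j\|\|\eta_j\|$. By (5),

$$\|\xi_j\|_{A_j}^2=\|\eta_j\|_{B_{j+1}}^2=c_j\pi_j.\tag{14}$$

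Consequently $\pi_j-\|\eta_j\|_{\Sigma_y}^2=c_j^{-1}\|\eta_j\|_{B_j}^2+\|\eta_j\|_{\Sigma_y}^2>0$. We can therefore scale $\xi_j$ and $\eta_j$ by a common factor so that

$$\pi_j-\|\eta_j\|_{\Sigma_y}^2=\pi_{j+1}+\|\xi_{j+1}\|_{\Sigma_x}^2.\tag{15}$$

For $0\le j\le K$, define

$$C_j=\frac{\pi_j\,\eta_j\xi_j^\top}{\|\xi_j\|^2\|\eta_j\|^2},\qquad f_j=C_j^\top\eta_j+\Sigma_x\xi_j,\qquad g_j=C_j\xi_j-\Sigma_y\eta_j.$$

Each $C_j$ has operator norm at most $L$. Let $\phi_j=\pi_j+\|\xi_j\|_{\Sigma_x}^2$ and $\phi_{K+1}=\varepsilon$. By (15) and the definition of $\pi_K$,

$$\langle f_j,\xi_j\rangle=\phi_j>0,\qquad\langle g_j,\eta_j\rangle=\phi_{j+1}>0.$$

It follows that the matrices

$$D_j=\frac{f_jf_j^\top}{\phi_j}+I-\frac{\xi_j\xi_j^\top}{\|\xi_j\|^2},\qquad E_j=\frac{g_jg_j^\top}{\phi_{j+1}}+I-\frac{\eta_j\eta_j^\top}{\|\eta_j\|^2}$$

are positive definite, with $D_j\xi_j=f_j$ and $E_j\eta_j=g_j$.

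Take an integer $r>K$ and $d=(K+1)r$. Split $x$ and $y$ into groups $x_0,\dots,x_K$ and $y_0,\dots,y_K$ of $r$ columns each. Given a unit row vector $u_0\in\mathbb R^{1\times r}$ and orthogonal $r\times r$ matrices $U_1,\dots,U_K$, let $H=0$ and

$$\begin{aligned}
F_0(x,y)&=(\Sigma_x+D_0)x_0+C_0^\top y_0-2f_0u_0,\\
F_j(x,y)&=(\Sigma_x+D_j)x_j+C_j^\top y_j-2\phi_j^{-1}f_jg_{j-1}^\top y_{j-1}U_j,&&1\le j\le K,\\
G_j(x,y)&=(\Sigma_y+E_j)y_j-C_jx_j,&&0\le j\le K.
\end{aligned}\tag{16}$$

Consecutive groups are linked only through $F$, so the links do not contribute to the Lipschitz constant of $G$. Thus B1 holds. If $T_0$ is the linear part of $T$, the terms with $C_j$ cancel in $\langle T_0z,z\rangle$, and

$$\langle T_0z,z\rangle-\|z\|_\Sigma^2\ge\sum_{j=1}^K\phi_j^{-1}\big\|f_j^\top x_j-g_{j-1}^\top y_{j-1}U_j\big\|^2\ge0.$$

This gives B2. Conditions A1–A4 hold because $T$ is affine, monotone and defined everywhere.

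Let $u_j=u_{j-1}U_j$. Substitution in (16) shows that

$$x_j^*=\xi_ju_j,\qquad y_j^*=\eta_ju_j$$

is a solution. It is unique, since $T_0$ is block triangular with respect to the pairs $(x_j,y_j)$, and its diagonal blocks have positive definite symmetric parts.

*Step 4: the initial distance.* Take $z^0=0$ and put

$$V_j=\sum_{i=j}^K\big(\|\xi_i\|_{A_j}^2+\|\eta_i\|_{B_j}^2\big).$$

Then $V_0=\|z^*\|_{N_0}^2$ and $V_K=\|\zeta\|_{N_K}^2$. Summing (15) gives

$$\sum_{i>j}\|\xi_i\|_{\Sigma_x}^2+\sum_{i\ge j}\|\eta_i\|_{\Sigma_y}^2=\pi_j-\varepsilon.$$

Hence, by (5) and (14),

$$V_j-V_{j+1}=\|\xi_j\|_{A_j}^2+\|\eta_j\|_{B_{j+1}}^2-2c_j(\pi_j-\varepsilon)=2c_j\varepsilon.$$

For every choice of $u_0,U_1,\dots,U_K$ we thus have

$$\|z^0-z^*\|_{N_0}^2=\|\zeta\|_{N_K}^2+2\varepsilon\sum_{j<K}c_j.\tag{17}$$

*Step 5: $K$ calls do not locate $u_K$.* We use random rotations, a standard device for randomized lower bounds (see, e.g., [20]). Choose $u_0,U_1,\dots,U_K$ independently and uniformly. Fix the internal randomness of the method, over which we average at the end.

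The mappings $G$ and $H$ do not depend on these choices. The answer at $\hat y^k$ is equivalent to $u_0$ together with the rows $w_j^kU_{j+1}$, $0\le j<K$, where $w_j^k=g_j^\top\hat y_j^k$. For $k<K$, let $S_k$ be the span of $w_k^0,\dots,w_k^k$. Let $S_K$ be the row space of the last group $\bar z_K$ of the output. Then $\dim S_k\le k+1$ for $k<K$, and $\dim S_K\le n+m$. Denote the orthogonal projector onto $S_k$ by $\Pi_k$.

The space $S_0$ is fixed before any answer is given, so $\mathbb E\|u_0\Pi_0\|^2\le1/r$. For $1\le k\le K$, condition on $u_0$, on all $U_j$ with $j\ne k$, and on the first $k$ answers. These data determine $u_{k-1}$, $S_{k-1}$ and $S_k$. About $U_k$ they reveal exactly its action on $S_{k-1}$. By invariance of the Haar measure, the restriction of $U_k$ to $S_{k-1}^\perp$ is conditionally a uniformly distributed isometry onto $(S_{k-1}U_k)^\perp$. Therefore

$$u_k=u_{k-1}\Pi_{k-1}U_k+\omega,$$

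where the first term is determined, and $\omega$ is uniform on a centered sphere of radius at most one in a subspace of dimension at least $r-K$. The conditional mean of $\|u_k\Pi_k\|^2$ is consequently at most

$$\|u_{k-1}\Pi_{k-1}\|^2+\frac{\dim S_k}{r-K}.$$

Taking expectations and summing, we get $\mathbb E\|u_K\Pi_K\|^2\le(K^2+n+m)/(r-K)$.

The last group of $z^*$ is $\zeta u_K$, while $\bar z_K(I-\Pi_K)=0$. Hence

$$\mathbb E\|\bar z-z^*\|_W^2\ge\mathbb E\|\zeta u_K(I-\Pi_K)\|_W^2\ge\Big(1-\frac{K^2+n+m}{r-K}\Big)\|\zeta\|_W^2.$$

By (13), this exceeds (17) once $r$ is large enough, with a threshold independent of the method. So (6) fails for at least one of the operators (16). This proves (ii), and the last assertions are special cases of (8). $\square$

## 3. Applications

We first solve the recursion (5) in three cases and compare the results with bounded metrics. We then replace strong monotonicity by condition (3).

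### 3.1. Full and Partial Strong Monotonicity

By the *optimal constant* in an estimate we mean the least $\theta$ that a $K$-call method can guarantee on $\mathcal T(L,\Sigma)$. For randomized methods the error is measured in root mean square.

**Corollary 3.1.** *In each case below, $K$ iterations of Algorithm 2.1 attain the optimal constant.*

*(a) Let $\Sigma$ be positive definite, with $\mu_x=\lambda_{\min}(\Sigma_x)$ and $\mu_y=\lambda_{\min}(\Sigma_y)$. The optimal constant in $\|\bar z-z^*\|_\Sigma\le\theta\|z^0-z^*\|_\Sigma$ is $\rho^K$, with $\rho$ given by (4).*

*(b) Let $\Sigma_x=\mu I$ with $\mu>0$, and $\Sigma_y=0$. The optimal constant in $\|\bar x-x^*\|\le\theta\|z^0-z^*\|$ is $\alpha_K^{-1/2}$, where*

$$\alpha_0=1,\qquad\alpha_{k+1}=\alpha_k+2(\mu/L)\sqrt{\alpha_k}.$$

*As $K\to\infty$, it is asymptotic to $L/(\mu K)$.*

*(c) Let $\Sigma_x=\mu\Pi$, where $\mu>0$ and $\Pi\ne0,I$ is an orthogonal projector, and let $\Sigma_y=0$. The optimal constant in $\|\Pi(\bar x-x^*)\|\le\theta\|z^0-z^*\|$ is $(1+2K\mu/L)^{-1/2}$.*

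**Proof.** In (a), take $N_0=\Sigma$. If $N_k=s\Sigma$, then (5) gives $c_k=st$ with $\kappa^2t^2=1+2t$. The positive root satisfies $1+2t=\rho^{-2}$, so $N_K=\rho^{-2K}\Sigma$.

In (b) and (c), take $N_0=I$, so that $B_k=I$. In (b) we get $A_k=\alpha_kI$ and $c_k=\sqrt{\alpha_k}/L$. Since $\alpha_k\to\infty$, we have $\sqrt{\alpha_{k+1}}-\sqrt{\alpha_k}\to\mu/L$. In (c), $\lambda_{\min}(A_k)=1$ throughout, so $c_k=1/L$ and $A_K=I+2K(\mu/L)\Pi$. Theorem 2.2 now gives all three assertions. $\square$

In case (b), the stepsize $\tau_k=c_k/\alpha_k$ obeys $\tau_{k+1}=\tau_k/\sqrt{1+2\mu\tau_k}$. This is the acceleration rule of [3], which is thus exactly optimal on our class at every iteration. Valkonen and Pock [19] asked, for bilinear problems, whether strong convexity on a subspace allows the accelerated rate on that subspace. For the class (1), part (c) gives a negative answer with the exact constant.

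The ratio of the two metrics in (b) is unbounded, so the eigenvalue bounds of [9] exclude this rule. For iteration (2), that restriction changes the order of convergence. To see this, let $n=m=d=1$ and suppose that $c_kQ_k\le\bar q$ for all $k$. Take

$$F=\mu x+sy,\qquad G=-sx,\qquad H=0,\qquad s^2=\frac{\mu}{2K\bar q},\qquad z^0=(-s/\mu,\,1).$$

For large $K$ this problem belongs to the class in (b), and its solution is zero. Put $\chi^k=-\mu x^k/s$ and $t_k=c_kQ_ks^2/\mu\le1/(2K)$. In (2), $\chi^{k+1}$ is a convex combination of $\chi^k$ and $\hat y^k$, and

$$\hat y^k=y^k-t_k\chi^k,\qquad y^{k+1}=y^k-t_k\chi^{k+1}.$$

By induction, $\chi^k$ and $y^k$ lie in $[1-k/(2K),1]$ for $k\le K$. Hence $|x^K|\ge s/(2\mu)$, which is of order $K^{-1/2}$, whereas the optimal metrics give $K^{-1}$.

### 3.2. Operators with Inverse Lipschitzian at Zero

Now let $X$ and $Y$ be arbitrary Euclidean spaces and $\Sigma=0$. Consider the operators in $\mathcal T(L,0)$ that satisfy (3) for all $v\in T(z)$, and redefine $\kappa=LL_1$.

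Let $\theta_K$ be the infimum of the constants $\theta$ for which a deterministic $K$-call method guarantees, in all dimensions,

$$\operatorname{dist}(\bar z,T^{-1}(0))\le\theta\operatorname{dist}(z^0,T^{-1}(0)).$$

Restarting shows that $\theta_{K+K'}\le\theta_K\theta_{K'}$. Hence the best linear rate $R(\kappa)=\lim_K\theta_K^{1/K}$ exists. Define $R_{\rm aff}(\kappa)$ in the same way for single-valued affine $F$, $G$ and $H$.

The factor supplied by the proof of [9, Theorem 2.2] is at best $1-O(\kappa^{-2})$. Here we correct a slip in that proof, where $c_k^2$ is estimated by the upper bound $c_u$ of $c_k$ instead of by $c_u^2$. Read literally, the argument would allow an arbitrarily small factor, which Corollary 3.1(a) rules out.

For $\delta=2\sin(\vartheta/2)$ with $0<\vartheta\le\pi/3$, set

$$\gamma(\delta)=\frac{\sin\big(\pi(\pi-\vartheta)/(3\pi+\vartheta)\big)}{\sin\big(\pi(\pi+\vartheta)/(3\pi+\vartheta)\big)}=1-\frac{2\delta}{3\sqrt3}+O(\delta^2).$$

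**Theorem 3.2.** *For $\kappa\ge2$,*

$$\gamma\Big(\frac1{\kappa-1}\Big)\le R_{\rm aff}(\kappa)\le\gamma\Big(\frac1{\kappa+2}\Big),\qquad R_{\rm aff}(\kappa)\le R(\kappa)\le5^{-1/(2\lceil4\kappa\rceil)}.$$

*Consequently, as $\kappa\to\infty$,*

$$R_{\rm aff}(\kappa)=1-\frac{2}{3\sqrt3\,\kappa}+O(\kappa^{-2}),\qquad \frac{\ln5}{8}-o(1)\le\kappa\,(1-R(\kappa))\le\frac2{3\sqrt3}+o(1).$$

**Proof.** After scaling $T$, we may assume that $L=1$.

*Step 1: a polynomial problem.* Let

$$\Omega_\delta=\{\lambda\in\mathbb C:\ |\lambda|\le1,\ |\lambda-1|\ge\delta\},$$

and let $\mathcal G$ be the Green function of its complement with pole at infinity. Let $m_K$ be the minimum of $\max_{\Omega_\delta}|p|$ over polynomials of degree at most $K$ with $p(1)=1$. By symmetry, a minimizer $p_K$ can be taken real. We use two classical facts (see [4]):

$$|p(\lambda)|\le e^{K\mathcal G(\lambda)}\max_{\Omega_\delta}|p|\quad(\deg p\le K,\ \lambda\notin\Omega_\delta),\qquad m_K^{1/K}\to e^{-\mathcal G(1)}.\tag{18}$$

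The map $\lambda\mapsto e^{i\vartheta}(\lambda-e^{-i\vartheta})/(\lambda-e^{i\vartheta})$ takes the complement of $\Omega_\delta$ in the Riemann sphere onto the sector $0<\arg w<(3\pi+\vartheta)/2$. It sends $\infty$ to $e^{i\vartheta}$ and $1$ to $e^{i\pi}$. Raising to the power $2\pi/(3\pi+\vartheta)$ gives the upper half-plane, whose Green function with pole $b$ is $\ln|(w-\bar b)/(w-b)|$. It follows that $e^{-\mathcal G(1)}=\gamma(\delta)$.

*Step 2: the affine upper bound.* Run Algorithm 2.1 with $N_0=I$, so that $c_k=1$. The map $\Phi:z^k\mapsto z^{k+1}$ is affine. For the analysis, place the origin at the projection of $z^0$ onto $S=T^{-1}(0)$. Then $S$ is a subspace and $z^0\in S^\perp$. By (7), $\Phi$ is linear, has norm at most one and fixes $S$ pointwise. A linear contraction and its adjoint have the same fixed vectors, so $S^\perp$ is invariant.

In (9) we have $\hat v=z-\Phi z$ and $\|e\|\le\|\hat v\|$, because $\|e\|$ is at most the length of the step in $x$. Thus $\|z-\hat z\|\le2\|\hat v\|$, and (3) gives

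$$\operatorname{dist}(z,S)\le(\kappa+2)\|z-\Phi z\|.$$

Let $\delta=1/(\kappa+2)$. On the complexification of $S^\perp$ we obtain, for $\lambda\notin\Omega_\delta$,

$$\|(\lambda I-\Phi)^{-1}\|\le\frac1{\max\{|\lambda|-1,\ \delta-|\lambda-1|\}}.$$

Cauchy's formula on the curve $\mathcal G=\varepsilon$, together with (18), yields

$$\|p_K(\Phi)z^0\|\le C(\varepsilon,\delta)\,e^{K\varepsilon}m_K\|z^0\|,$$

with a constant independent of $K$, $T$ and the dimension. Since $p_K(1)=1$, the point $p_K(\Phi)z^0$ is a known affine combination of $z^0,\dots,z^K$. Letting $K\to\infty$ and then $\varepsilon\to0$ proves $R_{\rm aff}(\kappa)\le\gamma(\delta)$.

*Step 3: the lower bound.* We embed a linear equation in (1) and use a Krylov space argument in the manner of [12]. Let $\delta=1/(\kappa-1)\le1$. Choose $\lambda_0,\dots,\lambda_K\in\Omega_\delta$ maximizing the modulus of their Vandermonde determinant. Their Lagrange polynomials are then bounded by one on $\Omega_\delta$. Hence $m_K\le\sum_i|p(\lambda_i)|$ whenever $\deg p\le K$ and $p(1)=1$.

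Regard $\Lambda=\operatorname{diag}(\lambda_i)$ as a real operator on $\mathbb C^{K+1}=\mathbb R^{2K+2}$. Let $s=(1,\dots,1)\in\mathbb C^{K+1}$ and $b=(I-\Lambda)s$. Let $\mathcal K_k$ be the real span of $b,\dots,\Lambda^{k-1}b$, which has dimension $k$ for $k\le K$. Every element of $s-\mathcal K_K$ has the form $p(\Lambda)s$ with $p$ as above, so

$$\operatorname{dist}(s,\mathcal K_K)\ge\frac{m_K}{K+1}\|s\|.\tag{19}$$

Take $X=Y=\mathbb R^{3K+4}$. For a linear isometry $J:\mathbb R^{2K+2}\to Y$, define

$$\Psi(y)=J(\Lambda J^\top y+b),\qquad F=x+y-2\Psi(y),\qquad G=y-x,\qquad H=0.$$

Since $\Psi$ is nonexpansive, $T$ is monotone and belongs to $\mathcal T(1,0)$. Its zero is $z^*=(Js,Js)$. If $v=(v_x,v_y)=T(z)$, then

$$\|v_x+v_y\|=2\|y-\Psi(y)\|\ge2\delta\|y-Js\|,\qquad z-z^*=(y-Js,\,y-Js)-(v_y,0).$$

Hence $\|z-z^*\|\le(1/\delta+1)\|v\|=\kappa\|v\|$, which is (3).

Fix an orthonormal basis $e_j$ of $\mathbb R^{2K+2}$ with $\mathcal K_k=\operatorname{span}(e_1,\dots,e_k)$ for $k\le K$. Start a deterministic method at zero, and choose the orthonormal vectors $Je_j$ as it runs. When $\hat y^k$ is announced, take $Je_{k+1}$ orthogonal to $\hat y^0,\dots,\hat y^k$. At the end, take the remaining $Je_j$ orthogonal to all the $\hat y^k$ and to both blocks of the output. The dimension $3K+4$ permits these choices.

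Then $J^\top\hat y^k\in\mathcal K_k$, so $\Psi(\hat y^k)\in J\mathcal K_{k+1}$ depends only on vectors already chosen. All the answers are therefore consistent with the final $J$. Both blocks of the output are orthogonal to $J(\mathcal K_K^\perp)$, and (19) gives $\|\bar z-z^*\|\ge m_K\|z^*\|/(K+1)$. By (18), $R_{\rm aff}(\kappa)\ge\gamma(\delta)$.

*Step 4: the nonlinear upper bound.* We adapt the anchored extragradient method of [8, 2] to (1), and restart it, as is done for Halpern's iteration in [10]. Place the origin at $z^0$ and set $v^0=0$. For $k=0,\dots,K-1$, put

$$(a_x,a_y)=\frac{k}{k+1}z^k,\qquad \tilde z=(\tilde x,\tilde y)=\frac{k}{k+1}(z^k-v^k),$$

and solve successively

$$0\in G(\tilde x,y^{k+1})+H(y^{k+1})+y^{k+1}-a_y,\qquad 0\in F(x^{k+1},y^{k+1})+x^{k+1}-a_x.$$

With $e=(0,\,G(z^{k+1})-G(\tilde x,y^{k+1}))$, we obtain

$$v^{k+1}:=(a_x,a_y)-z^{k+1}+e\in T(z^{k+1}),\qquad\|e\|\le\|z^{k+1}-\tilde z\|.$$

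Write $w^k=kv^k$ and $\Delta=(k+1)z^{k+1}-kz^k$. The bound on $e$ and the monotonicity of $T$ become, respectively,

$$\|w^{k+1}+\Delta\|^2\le\|w^k+\Delta\|^2,\qquad\langle w^{k+1},z^{k+1}-\Delta\rangle\le\langle w^k,z^k-\Delta\rangle.$$

The second inequality is trivial for $k=0$. Adding twice the second to the first shows that $\|w^k\|^2+2\langle w^k,z^k\rangle$ is nonincreasing, and hence nonpositive.

Let $z^*$ be the point of $S=T^{-1}(0)$ nearest to $z^0$. Since $\langle w^K,z^K-z^*\rangle\ge0$, we have $\|w^K\|^2+2\langle w^K,z^*\rangle\le0$. With $z'=-w^K/2$ and $\tau=K^2/(4\kappa^2)$, condition (3) now gives

$$\operatorname{dist}(z',S)^2+\tau\operatorname{dist}(z^K,S)^2\le\|z'-z^*\|^2+\tfrac14\|w^K\|^2\le\|z^*\|^2.$$

Return $\bar z=(z'+\tau z^K)/(1+\tau)$. Convexity of the squared distance shows that $\theta_K\le(1+\tau)^{-1/2}$. Restarting every $\lceil4\kappa\rceil$ calls gives the stated bound on $R(\kappa)$. Finally, $R_{\rm aff}\le R$ because the affine problems form a subclass. $\square$

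The coefficients $\ln5/8\approx0.201$ and $2/(3\sqrt3)\approx0.385$ differ by a factor smaller than two. We have not determined the exact coefficient for nonlinear problems under (3). By Corollary 3.1(a), the corresponding coefficient for operators that are strongly monotone with modulus $1/L_1$ is exactly one.
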